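\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nmin}{\mathcal{N}_{1:\lambda}}
\newcommand{\step}[1][t]{\bs{\xi}^\star_{#1}}
\newcommand{\z}[1]{\bs{z}_{#1}}

\begin{document}

\title{Cumulative Step-size Adaptation on Linear Functions: An Elementary Proof of Geometric Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The $(1,\lambda)$-CSA-ES controls its step-size through the length of a fading sum of its past steps. Chotard, Auger and Hansen found the rate at which this step-size diverges on linear functions, using the stability theory of Markov chains. This article proves their theorem in full from the law of large numbers for i.i.d.\ variables. One argument gives the existence and the value of the rate, almost surely and in expectation, with and without cumulation. Integration by parts gives its sign. As a by-product, the parent point is shown to diverge at the same rate.
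\end{abstract}

\section{Introduction}

A $(1,\lambda)$ evolution strategy (ES) minimizes a function $f:\R^n\to\R$ by repeatedly drawing $\lambda$ Gaussian perturbations of a parent point and moving to the best one. The scale of the perturbations is the step-size. Cumulative Step-size Adaptation (CSA) \cite{ostermeier,hansen} enlarges it when recent steps add up to a long vector, and reduces it otherwise. On a linear function a larger step-size is always better, so a sound rule should make it grow quickly.

Chotard, Auger and Hansen \cite[Theorem~2]{chotard} proved that under CSA the growth is geometric, with an explicit rate, for $\lambda\ge3$, and also for $\lambda=2$ if cumulation is used. With cumulation, their almost sure limit comes from the law of large numbers for positive Harris chains \cite[Theorem~17.0.1]{meyn}. This requires irreducibility, Harris recurrence, an invariant probability measure and integrability under that measure, for which they refer to a technical report \cite{report}. The value of the limit is computed separately. Its sign is deduced from a monotonicity property of normal order statistics, proved in \cite{report} by a recurrence relation and a reflection argument. Later analyses of a linear constraint \cite{constrained} and of recombination \cite{toure,gissler} also rely on Markov chains, and their results on CSA are for the case without cumulation.

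In this paper we prove the theorem without Markov chains. We write the time average of the squared path length as a weighted sum of averages of products of two steps. The weights are summable, each average obeys the classical law of large numbers, and all the averages are bounded by the same quantity. We can therefore pass to the limit term by term.

The ingredients are classical. The square is expanded in the same way in \cite{chotard}, but only under the expectation. Reducing the sample second moments of a linear process to lagged products of its innovations is a standard idea in time series analysis \cite{brockwell,phillips}. Our Proposition~\ref{pr:path} is a known type of statement there, and it could also be derived by comparing the path with a stationary version and applying the ergodic theorem. Integration by parts is a traditional way to compute moments of normal order statistics, see e.g.\ \cite{bose}. What we contribute is a short and complete proof built from these ideas. It uses no result of the works just cited and no ergodic theory.

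Section~\ref{sec:csa} defines the algorithm and Section~\ref{sec:rate} proves the theorem. Section~\ref{sec:parent}, which is not needed for that proof, deduces the divergence of the parent point. Section~\ref{sec:summary} is a summary.

\paragraph*{Notations}
We write $[\bs{x}]_i$ for the $i$th coordinate of $\bs{x}\in\R^n$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. The minimum of $\lambda$ independent standard normal variables is $\Nmin$. As in \cite{chotard}, $Y_t\to y$ \emph{in expectation} means $\E(Y_t)\to y$. We use the convention $0^0=1$.

\section{The $(1,\lambda)$-CSA-ES}\label{sec:csa}

Fix integers $n,\lambda\ge1$, a damping $d_\sigma>0$ and a cumulation parameter $0<c\le1$, where $c=1$ means no cumulation. The state at time $t\in\N$ consists of a parent $\bs{X}_t\in\R^n$, a step-size $\sigma_t>0$ and a path $\bs{p}_t\in\R^n$. Let $\bs{\xi}_{t,i}$, for $t\in\N$ and $1\le i\le\lambda$, be i.i.d.\ standard normal vectors, independent of the initial state. The selected step $\step$ is the vector $\bs{\xi}_{t,i}$ for which $f(\bs{X}_t+\sigma_t\bs{\xi}_{t,i})$ is smallest. The updates analysed in \cite{chotard} are
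\begin{align}
\bs{X}_{t+1}&=\bs{X}_t+\sigma_t\step\enspace,\label{eq:parent}\\
\bs{p}_{t+1}&=(1-c)\,\bs{p}_t+\sqrt{c(2-c)}\;\step\enspace,\label{eq:path}\\
\sigma_{t+1}&=\sigma_t\exp\left(\frac{c}{2d_\sigma}\left(\frac{\|\bs{p}_{t+1}\|^2}{n}-1\right)\right)\enspace.\label{eq:sigma}
\end{align}
There $\bs{p}_0$ is standard normal. We assume only that $\E(\|\bs{p}_0\|^2)<\infty$. Iterating Eq.~\eqref{eq:sigma} gives
\begin{equation}\label{eq:sum}
\frac1t\ln\frac{\sigma_t}{\sigma_0}=\frac{c}{2d_\sigma n}\,(S_t-n)\enspace,
\qquad\text{where}\quad S_t:=\frac1t\sum_{k=1}^t\|\bs{p}_k\|^2\enspace.
\end{equation}

\paragraph{Preliminaries on linear functions.}
From now on $f$ is a strictly increasing function of a non-constant affine function. An orthonormal change of basis preserves the updates and the law of the samples, so we may take $f(\bs{x})$ to be a strictly increasing function of $[\bs{x}]_1$.

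\begin{lemma}\label{lm:steps}
The selected steps are i.i.d., with $[\step]_1$ distributed as $\Nmin$, and
\[
\|\E(\step)\|^2=\E(\Nmin)^2\enspace,\qquad
\E(\|\step\|^2)=\E(\Nmin^2)+n-1<\infty\enspace.
\]
\end{lemma}

\begin{proof}
We argue as in \cite{chotard}. Since $\sigma_t>0$, the selected index is the almost surely unique $i$ minimizing $[\bs{\xi}_{t,i}]_1$. Thus $\step$ is a fixed function of $(\bs{\xi}_{t,1},\dots,\bs{\xi}_{t,\lambda})$, and the selected steps are i.i.d. The first coordinate of $\step$ is distributed as $\Nmin$, and its square is at most $\sum_i[\bs{\xi}_{t,i}]_1^2$, which is integrable. The selected index is independent of the other coordinates of the samples, so the other coordinates of $\step$ are standard normal.
\qed\end{proof}

\section{Divergence rate of $(1,\lambda)$-CSA-ES with or without cumulation}\label{sec:rate}

By Eq.~\eqref{eq:sum} we need the limit of $S_t$. We use two textbook facts.
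\begin{itemize}
\item \emph{Law of large numbers (LLN).} The averages of an i.i.d.\ sequence of integrable variables converge almost surely to their common mean.
\item \emph{Dominated convergence for series.} If the weights $w_{ij}\ge0$ have a finite sum, $\sup_{t,i,j}|x_t^{ij}|<\infty$, and $x_t^{ij}\to x^{ij}$ for all $i,j$, then $\sum_{i,j} w_{ij}x_t^{ij}\to\sum_{i,j} w_{ij}x^{ij}$.
\end{itemize}

\begin{proposition}\label{pr:path}
Almost surely and in expectation,
\[
S_t\underset{t\to\infty}{\longrightarrow}\E(\|\step[0]\|^2)+\frac{2(1-c)}{c}\,\|\E(\step[0])\|^2\enspace.
\]
\end{proposition}

\begin{proof}
Let $a=1-c$, so that $c(2-c)=1-a^2$. We treat the initial path as one more step: put $\z{0}=\bs{p}_0/\sqrt{1-a^2}$, $\z{k}=\step[k-1]$ for $k\ge1$, and $\z{k}=\bs{0}$ for $k<0$. Then Eq.~\eqref{eq:path} gives $\bs{p}_k=\sqrt{1-a^2}\sum_{i\ge0}a^i\z{k-i}$. Squaring and averaging over $k$,
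\begin{equation}\label{eq:expand}
S_t=\sum_{i,j\ge0}w_{ij}A_t^{ij}\enspace,\qquad
w_{ij}:=(1-a^2)\,a^{i+j}\enspace,\qquad
A_t^{ij}:=\frac1t\sum_{k=1}^t\langle\z{k-i},\z{k-j}\rangle\enspace.
\end{equation}
For each $t$ only the terms with $i,j\le t$ can be nonzero. The weights with $i=j$ sum to $1$. All the weights sum to $(1+a)/(1-a)$, so those with $i\ne j$ sum to $2(1-c)/c$.

\smallskip\noindent\emph{Each average converges.}
Fix $i,j$ and an integer $h>\max(i,j)$. For $k\ge h$, the term $\langle\z{k-i},\z{k-j}\rangle$ is a fixed function of the $h$ selected steps $\z{k-h+1},\dots,\z{k}$. By Lemma~\ref{lm:steps} it is integrable, with mean
\[
m_{ij}:=\E(\|\step[0]\|^2)\quad\text{if }i=j\enspace,\qquad
m_{ij}:=\|\E(\step[0])\|^2\quad\text{if }i\ne j\enspace.
\]
When $k\ge h$ runs through one residue class modulo $h$, these blocks of steps are disjoint, so the terms are i.i.d. The finitely many terms with $k<h$ are integrable and contribute nothing in the limit. Hence $\E(A_t^{ij})\to m_{ij}$, and the LLN in each of the $h$ classes gives $A_t^{ij}\to m_{ij}$ almost surely.

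\smallskip\noindent\emph{The averages have a common bound.}
Since $2|\langle\bs{x},\bs{y}\rangle|\le\|\bs{x}\|^2+\|\bs{y}\|^2$,
\begin{equation}\label{eq:bound}
|A_t^{ij}|\le B_t:=\frac1t\sum_{k=0}^t\|\z{k}\|^2\qquad\text{for all }i,j\ge0\enspace.
\end{equation}
By the LLN, $B_t$ almost surely converges and is therefore bounded in $t$. Moreover $\E(B_t)\le\E(B_1)<\infty$.

\smallskip
There are countably many pairs $(i,j)$, so with probability one all these limits hold together. Dominated convergence for the series \eqref{eq:expand}, applied once to $A_t^{ij}$ and once to $\E(A_t^{ij})$, shows that $S_t\to\sum_{i,j}w_{ij}m_{ij}$ almost surely and in expectation. This is the stated limit.
\qed\end{proof}

The sign of the rate will depend on the first two moments of $\Nmin$.

\begin{lemma}\label{lm:sign}
For $\lambda\ge2$ we have $\E(\Nmin)<0$. Moreover $\E(\Nmin^2)=1$ for $\lambda=2$, and $\E(\Nmin^2)>1$ for $\lambda\ge3$.
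\end{lemma}

\begin{proof}
By symmetry, $-\Nmin$ is distributed as the maximum of $\lambda$ independent standard normal variables, whose density is $(\Phi^\lambda)'=\lambda\varphi\,\Phi^{\lambda-1}$. We use $x\varphi(x)=-\varphi'(x)$ and $(x^2-1)\varphi(x)=\varphi''(x)$, and integrate by parts over $\R$. There are no boundary terms, because $\varphi$ and $\varphi'$ vanish at $\pm\infty$. We get
\begin{align*}
-\E(\Nmin)&=-\lambda\int\varphi'\,\Phi^{\lambda-1}=\lambda(\lambda-1)\int\varphi^2\,\Phi^{\lambda-2}>0\enspace,\\
\E(\Nmin^2)-1&=\lambda\int\varphi''\,\Phi^{\lambda-1}
=-\binom{\lambda}{2}\int(\varphi^2)'\,\Phi^{\lambda-2}
=\binom{\lambda}{2}\int\varphi^2\,(\Phi^{\lambda-2})'\enspace.
\end{align*}
The derivative $(\Phi^{\lambda-2})'$ is zero for $\lambda=2$ and positive for $\lambda\ge3$.
\qed\end{proof}

Together these statements give the theorem of Chotard, Auger and Hansen.

\begin{theorem}\label{th:main}
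On linear functions, for every $0<c\le1$, the step-size of the $(1,\lambda)$-CSA-ES satisfies, almost surely and in expectation,
\begin{equation}\label{eq:rate}
\frac1t\ln\frac{\sigma_t}{\sigma_0}\underset{t\to\infty}{\longrightarrow}
\Delta:=\frac{1}{2d_\sigma n}\Big(2(1-c)\,\E(\Nmin)^2+c\,\big(\E(\Nmin^2)-1\big)\Big)\enspace.
\end{equation}
If $\lambda\ge3$, or if $\lambda=2$ and $c<1$, then $\Delta>0$, so the step-size diverges geometrically.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:path} and Lemma~\ref{lm:steps}, $S_t-n$ converges in both senses to $\E(\Nmin^2)-1+\frac{2(1-c)}{c}\E(\Nmin)^2$. Substituting in Eq.~\eqref{eq:sum} gives Eq.~\eqref{eq:rate}. For $\lambda\ge2$, Lemma~\ref{lm:sign} shows that both summands of $\Delta$ are nonnegative, that the first is positive if $c<1$, and that the second is positive if $\lambda\ge3$.
\qed\end{proof}

\begin{remark}
In the remaining cases, $\lambda=1$ and $(\lambda,c)=(2,1)$, we have $\Delta=0$. For $c=1$ we have $\bs{p}_{t+1}=\step$, so $\ln\sigma_t$ is a random walk whose increments have mean $\Delta$. It is unbiased exactly when $\lambda\le2$, as in \cite[Theorem~1]{chotard}.
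\end{remark}

\begin{remark}
Two stronger readings of ``in expectation'' also hold. First, $S_t\ge0$ converges almost surely and its mean converges to the same limit, so by Scheff\'e's lemma Eq.~\eqref{eq:rate} holds in $L^1$. Second, $\E(\|\bs{p}_k\|^2)=\sum_{i,j}w_{ij}\E\langle\z{k-i},\z{k-j}\rangle$, where each expectation is at most $\E(B_1)$ in absolute value and equals $m_{ij}$ for $k>\max(i,j)$. Dominated convergence and Eq.~\eqref{eq:sigma} then give $\E(\ln(\sigma_{t+1}/\sigma_t))\to\Delta$.
\end{remark}

\section{Divergence rate of the parent point}\label{sec:parent}

For $c=1$, the report \cite{report} shows that $|[\bs{X}_t]_1|$ grows at the same rate as $\sigma_t$, through the stability of a further Markov chain. The case $c<1$ is left open in \cite{chotard}. Both cases follow from Theorem~\ref{th:main} and the Borel--Cantelli lemma.

\begin{corollary}
If $\lambda\ge3$, or if $\lambda=2$ and $c<1$, then $\frac1t\ln|[\bs{X}_t]_1|\to\Delta$ almost surely.
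\end{corollary}

\begin{proof}
For $t\ge1$, Markov's inequality gives $\Pr(|[\step]_1|>t)\le\E(\Nmin^2)/t^2$. Next, by Eq.~\eqref{eq:parent},
\[
[\bs{X}_{t+1}]_1/\sigma_t=[\bs{X}_t]_1/\sigma_t+[\step]_1\enspace.
\]
The two terms on the right are independent, and the second has a density bounded by $\lambda\varphi(0)\le\lambda/2$. Hence $\Pr(|[\bs{X}_{t+1}]_1|<\sigma_t/t^2)\le\lambda/t^2$. By the Borel--Cantelli lemma, almost surely, for all large $t$,
\[
|[\bs{X}_{t+1}]_1|\ge\sigma_t/t^2
\qquad\text{and}\qquad
|[\bs{X}_{t+1}]_1-[\bs{X}_t]_1|\le t\,\sigma_t\enspace.
\]
By Theorem~\ref{th:main}, $\sigma_t=e^{\Delta t+o(t)}$ almost surely, with $\Delta>0$. The first inequality gives $\liminf\frac1t\ln|[\bs{X}_t]_1|\ge\Delta$. Summing the second gives $|[\bs{X}_t]_1|=O(e^{(\Delta+\varepsilon)t})$ for every $\varepsilon>0$, so the upper limit is at most $\Delta$.
\qed\end{proof}

\section{Summary}\label{sec:summary}

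We have proved the divergence theorem of \cite{chotard} for its whole range of parameters, almost surely and in expectation, and for any square integrable initial path. The bound \eqref{eq:bound} replaces the stability analysis of the path. With it, the expansion \eqref{eq:expand} that gives the value of the rate also proves convergence, and $c=1$ needs no separate treatment. The two identities in the proof of Lemma~\ref{lm:sign} replace the monotonicity argument for order statistics. Whenever the rate is positive, the parent point diverges at that rate too, with or without cumulation.

\end{document}
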